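# Fast Rates for Image Segmentation without Margin Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images are often segmented by fitting a hidden Markov random field and giving each pixel its most probable label. Standard bounds make the excess risk of this rule proportional to the estimation error. Faster rates usually require a margin assumption, which is hard to check because each posterior probability depends on the whole image. We show that no such assumption is needed for the hidden Ising model in dimension at least two, at every positive subcritical coupling and for any informative noise with bounded likelihood ratios. The posterior log-odds of a pixel behaves like a variable with a bounded density, even when the noise is discrete. This is false in dimension one. We deduce that the excess Hamming risk is bounded by the *square* of the $L^2$ estimation error, and hence *linearly* by the excess log-loss. We then determine the minimax excess risk of unsupervised segmentation from one image of $n$ pixels, with unknown $\beta$-Hölder noise densities on $[0,1]^d$. It is of order $n^{-2\beta/(2\beta+d)}$, and a plug-in rule attains it.

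## 1 Introduction

Many prediction tasks ask for a large number of dependent labels, such as the tags of a sentence or the tissue types in a medical scan. Hidden Markov models and hidden Markov random fields describe such data. Their parameters are rarely known, so one estimates them and then decodes as if the estimates were exact. This raises two questions:

1. How does the error on the parameters translate into wrong labels?
2. Is decoding with estimated parameters statistically optimal?

For hidden chains with $\beta$-Hölder emission densities, Gassiat et al. (2023) bound the excess risk of the plug-in rule by $(\log n/n)^{\beta/(2\beta+1)}$, the rate at which the densities are estimated uniformly. They pose the optimal excess risk, and the optimality of the plug-in rule, as open questions. For hidden fields, we know of no rate for the excess risk.

In ordinary classification, the excess risk can be much smaller than the estimation error, provided near-ties between labels are rare. This is the margin condition, and it is normally taken as a hypothesis. In a hidden field, it concerns the law of a nonlinear function of all the observations. On a chain, that law can be fractal.

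We prove that the geometry of an image forces the margin condition to hold, and we use this to answer both questions for binary images.

### 1.1 Contributions

- Section 2 sets up the hidden Ising model and shows that distant pixels with comparable influence act almost additively on the posterior log-odds.
- Section 3 proves that the margin condition holds with exponent one in every dimension $D\ge2$, throughout the subcritical phase (Theorem 3). The noise needs no smoothness.
- Section 4 bounds the excess Hamming risk by the squared $L^2$ error of the parameters, and by a constant times the excess log-loss (Theorem 5).
- Section 5 gives matching upper and lower bounds for unsupervised nonparametric segmentation, without logarithmic factors (Theorem 7).

### 1.2 Related work

**Hidden chains and fields.** Markov random field priors for images were developed by Geman and Geman (1984) and Besag (1986), and decoding by posterior marginals by Marroquin et al. (1987). Parametric estimation from noisy fields was studied by Frigessi and Piccioni (1990) and Comets and Gidas (1992). For nonparametric chains, De Castro et al. (2017) bound the error on the posterior marginals linearly by the parameter error. The work closest to ours is Gassiat et al. (2023), whose clustering risk we use. We treat their questions for fields rather than chains.

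**Margin conditions.** Fast rates under a margin condition go back to Mammen and Tsybakov (1999). They were established for plug-in classifiers by Audibert and Tsybakov (2007), and for general discrete losses by Cabannes et al. (2021). The condition has been verified in models where the score inherits a density from continuous covariates or Gaussian noise (Hu et al., 2022; Meng and Reiß, 2026). Our noise may take only two values.

**Surrogate regret bounds.** For smooth, locally strongly convex surrogates, distribution-free regret bounds lose a square root (Frongillo and Waggoner, 2021). Margin exponent one improves the power from $1/2$ to $2/3$, and the same theory gives a linear bound under a hard margin (Bartlett et al., 2006; Nowak-Vila et al., 2019). Our linear bound holds within a model that need not have a hard margin.

**Ising models in random fields.** Singular laws for posterior probabilities and magnetizations on chains appear in Blackwell (1957) and Bruinsma and Aeppli (1983). Our influence bounds use the inequality of Ding et al. (2023) and the recursion of Weitz (2006), whose first derivatives were studied by Chen et al. (2020). Keeping a sparse set of sites random is related to the "free sites" of Bourgain and Kenig (2005). Obtaining a density from a different approximation at each frequency appears in Fournier and Printems (2010).

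## 2 Segmentation with posterior log-odds

This section introduces the model, relates the excess risk to the posterior log-odds, and describes how the log-odds depends on each observation.

### 2.1 The hidden Ising model

Pixels form the torus $\mathbb T=(\mathbb Z/m\mathbb Z)^D$, with $m\ge5$ and $n=m^D$. We write $u\sim v$ for nearest neighbors and $|j|$ for the $\ell^\infty$ distance from $j$ to $0$. For a coupling $K\ge0$ and a field $h\in\mathbb R^{\mathbb T}$, define on $\{-1,1\}^{\mathbb T}$

$$\mu_{K,h}(x)\propto\exp\Big(K\sum_{u\sim v}x_ux_v+\sum_uh_ux_u\Big),\qquad H_i(K,h)=\frac12\log\frac{\mu_{K,h}(x_i=1)}{\mu_{K,h}(x_i=-1)},$$

where each edge is counted once. We omit arguments when they are clear.

The hidden image $X$ has law $\mu_{K,b}$ for a constant field $b$. Given $X$, the observations $Y_i$ are independent. They take values in a measurable space $\mathcal Y$, with density $f_+$ or $f_-$ according to the sign of $X_i$. By Bayes' rule, the law of $X$ given $Y$ is $\mu_{K,h}$, where

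$$h_i=\eta(Y_i),\qquad \eta=b+\tfrac12\log(f_+/f_-).$$

Let $K_c$ be the critical coupling of the zero-field model on $\mathbb Z^D$. For $D=2$, it equals $\frac12\log(1+\sqrt2)$. Fix $\delta\in(0,1)$.

**Assumption 1 (Subcritical prior).** We have $D\ge2$, $\delta\le K\le K_c-\delta$ and $|b|\le1/\delta$.

**Assumption 2 (Informative, bounded noise).** We have $\int|f_+-f_-|\ge\delta$ and $\delta^2\le f_+/f_-\le\delta^{-2}$.

Throughout, $c$ and $C$ are positive constants that may change between occurrences. They depend only on $D$, $\delta$ and, where relevant, the parameters $M,v,\beta,d$ introduced below.

Under these assumptions,

$$\|\eta\|_\infty\le C,\qquad \operatorname{Var}(\eta(Y_i)\mid X)\ge c.\tag{1}$$

Indeed, under $f_-$ the ratio $f_+/f_-$ has mean one and variance at least $\delta^2$, and it is a Lipschitz function of $\eta$. The argument under $f_+$ is symmetric.

### 2.2 Control of the excess risk

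The Hamming risk of a rule $\hat x=\hat x(Y)$ is $\mathcal R(\hat x)=n^{-1}\sum_i\mathbb P(\hat x_i\ne X_i)$. Since $\mathbb E[X_i\mid Y]=\tanh H_i$, its minimum $\mathcal R^*$ is attained by $\operatorname{sign}H_i$, and

$$\mathcal R(\hat x)-\mathcal R^*=\mathbb E\,\mathcal D(\hat x),\qquad \mathcal D(x)=\frac1n\sum_i|\tanh H_i|\,\mathbf 1\{x_i\ne\operatorname{sign}H_i\}.$$

We use the following calibration inequality, in its binary form.

**Lemma 1 (Audibert and Tsybakov, 2007; Cabannes et al., 2021).** *If $x\in\{-1,1\}^{\mathbb T}$ and $\hat H\in\mathbb R^{\mathbb T}$ satisfy $x_i\hat H_i\ge0$ for all $i$, then*

$$\mathcal D(x)\le\frac1n\sum_i|H_i|\,\mathbf 1\{|H_i|\le|\hat H_i-H_i|\}.$$

*Proof.* A wrong decision forces $H_i\hat H_i\le0$, and $|\tanh H_i|\le|H_i|$. ∎

### 2.3 Influence of a pixel

Write $\partial_j=\partial/\partial h_j$. We call $\partial_jH_i$ the *influence* of pixel $j$ on pixel $i$. The next lemma is proved in Appendix A.

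**Lemma 2 (Influences).** *There are constants $C_0\ge1$ and $c_0>0$ such that, with $w_j=C_0e^{-c_0|j|}$, the following hold for all $K\in[0,K_c-\delta]$ and all $h$.*

*(a) We have $\partial_iH_i=1$, $0\le\partial_jH_i\le w_{j-i}$ and $|\partial_KH_i|\le C$. Moreover, $\operatorname{Cov}(x_i,x_j)=\operatorname{Var}(x_i)\,\partial_jH_i$ under $\mu_{K,h}$.*

*(b) We have $\partial_{j'}H_i\ge\partial_jH_i\cdot\partial_{j'}H_j$. If $K\ge\delta$, $j\sim j'$ and $|h_{j'}|\le M$, then $\partial_{j'}H_j\ge\kappa$, where $\kappa\in(0,1)$ depends only on $D,\delta,M$.*

*(c) For all $j,j'$, possibly equal,*

$$|\partial_j\partial_{j'}H_i|\le Ce^{-c|j-j'|}\,(\partial_jH_i+\partial_{j'}H_i).$$

The bound in (c) is relative. It shows that two distant pixels interact much less than they act, however small their influences are.

## 3 Margin condition from spatial dependence

We now show that the log-odds cannot concentrate near any value. By (1), the result applies to the posterior field conditionally on $X$ and on any one observation.

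**Theorem 3 (Automatic margin).** *Under Assumption 1, let $(h_j)_{j\in\mathbb T}$ be independent variables in $[-M,M]$. Suppose that all of them, except possibly one, have variance at least $v>0$. Then, for all $a\in\mathbb R$ and $t\ge0$,*

$$\mathbb P(|H_0(h)-a|\le t)\le C(t+e^{-cm}).$$

*Sketch of proof; details in Appendix B.* Consider the scale $t=2^{-k}$. Influences decay exponentially, but they change by a bounded factor between neighbors. Since $D\ge2$, at least $ck$ pixels therefore have influence of order $t$.

We reveal the field in an order that leaves many of these pixels hidden and far apart. By Lemma 2(c), $H_0$ is then close to a sum of independent terms, and such a sum has almost no Fourier content at frequencies of order $1/t$. It follows that halving the scale multiplies the supremum of the smoothed density of $H_0$ by at most $1+\epsilon_k$, where $\sum_k\epsilon_k<\infty$.

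**Example 1 (Chains).** The theorem fails for $D=1$. Let $b=0$, and suppose that $f_+=f_-$ on a set of probability $p$. With probability at least $p^{2k+1}$, the posterior field vanishes within distance $k$ of the origin, and then $|H_0|\le C(\tanh K)^k$. As $m\to\infty$, the margin exponent is thus at most $2\log p/\log\tanh K$, which can be arbitrarily small. In dimension $D$, the same event has probability $p^{(2k+1)^D}$.

**Example 2 (Exact ties).** The other assumptions cannot simply be dropped. If $K=0$, then $H_0=h_0$ can have atoms. If observations can reveal labels exactly and $b=0$, then an uninformative pixel with $D$ revealed neighbors of each sign has $H_0=0$.

**Remark (Infinite lattice).** Lemma 2(a) is proved for all induced subgraphs. It follows that changing the spins outside a box of radius $r$ changes $H_0$ by at most $Ce^{-cr}$. Letting $m\to\infty$ in Theorem 3 shows that $H_0$ has a bounded density on $\mathbb Z^D$, even for two-valued random fields.

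## 4 Application to surrogate regret bounds

With margin exponent one, the usual comparison bounds the excess risk by the power $4/3$ of the $L^2$ error (Audibert and Tsybakov, 2007). The loss arises because the error may concentrate on near-ties. Here it cannot, since Theorem 3 survives conditioning on any one observation.

Let $\|\cdot\|$ be the $L^2$ norm for the law of $Y_0$. The next lemma allows the error function to depend on distant observations, which will be needed in Section 5.

**Lemma 4 (Decoupling errors from ties).** *Under Assumptions 1 and 2, let $V=\{j:|j|\le r\}$ with $r\le m$. Let $\Delta:\mathcal Y\to[0,\infty)$ be a function that may depend on $(Y_j)_{j\notin V}$. Then*

$$\mathbb E\Big[|H_0|\,\mathbf 1\Big\{|H_0|\le\sum_{j\in V}w_j\Delta(Y_j)\Big\}\Big]\le C\,\mathbb E\|\Delta\|^2+Ce^{-cr}.$$

*Proof.* Put $T_j=(\sum_i\sqrt{w_i})\sqrt{w_j}\,\Delta(Y_j)$. The sum inside the indicator is at most $\max_{j\in V}T_j$. The left side is therefore at most

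$$\sum_{j\in V}\mathbb E\big[T_j\mathbf 1\{|H_0|\le T_j\}\big].$$

Fix $j\in V$ and condition on $X$, on $Y_j$ and on the observations outside $V$. This fixes $T_j$. Replacing the observations outside $V$ by a fresh copy, drawn given $X$, changes $H_0$ by at most $Ce^{-cr}$. Theorem 3 applies to the resulting field, so the conditional probability of $|H_0|\le T_j$ is at most $C(T_j+e^{-cr})$.

Finally, $\mathbb ET_j^2\le Cw_j\mathbb E\|\Delta\|^2$ and $\sum_j\sqrt{w_j}\le C$. Summing over $j$ and using $2xy\le x^2+y^2$ gives the result. ∎

For parameters $(K',\eta')$, define the plug-in rule and the per-pixel log-loss by

$$x'_i=\operatorname{sign}H_i(K',\eta'(Y)),\qquad \mathcal L(K',\eta')=-\frac1n\,\mathbb E\log\mu_{K',\eta'(Y)}(X).$$

This is the loss used to train conditional random fields.

**Theorem 5 (Linear surrogate regret bound).** *Under Assumptions 1 and 2, for all $K'\in[0,K_c-\delta]$ and all measurable $\eta':\mathcal Y\to\mathbb R$,*

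$$\mathcal R(x')-\mathcal R^*\le C\big(|K'-K|^2+\|\eta'-\eta\|^2+e^{-cm}\big).$$

*If moreover $\|\eta'\|_\infty\le M$, then*

$$\mathcal R(x')-\mathcal R^*\le C\big(\mathcal L(K',\eta')-\mathcal L(K,\eta)+e^{-cm}\big).$$

*Proof.* By Lemma 2(a), the error on $H_0$ is at most $\sum_jw_j\Delta(Y_j)$, where $\Delta=|\eta'-\eta|+C|K'-K|$. Lemma 1, Lemma 4 with $r=m$, and translation invariance give the first bound.

For the second bound, fix $Y$ and put $a=K'-K$ and $d_u=(\eta'-\eta)(Y_u)$. Taylor's formula for the log-partition function shows that the Kullback–Leibler divergence from the true posterior to $\mu_{K',\eta'(Y)}$ is

$$\int_0^1(1-s)\operatorname{Var}_s(T)\,ds,\qquad T=a\sum_{u\sim v}x_ux_v+\sum_ud_ux_u.$$

Here $\operatorname{Var}_s$ refers to the linearly interpolated parameters, which are bounded.

Let $S$ be a set of pairwise nonadjacent pixels. Conditioning on the spins outside $S$ gives

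$$\operatorname{Var}_s(T)\ge c\sum_{u\in S}\mathbb E_s\Big(d_u+a\sum_{v\sim u}x_v\Big)^2\ge c\sum_{u\in S}(d_u^2+a^2).$$

The last step holds because the neighbors of $u$ are all positive, or all negative, each with probability at least $c$. The torus is covered by $2D+1$ such sets. Averaging over them and over $Y$ shows that the excess log-loss is at least $c(|K'-K|^2+\|\eta'-\eta\|^2)$. ∎

The space $\mathcal Y$ is arbitrary. For parameters learned on independent data, any guarantee on the excess log-loss therefore transfers to the Hamming risk at the same rate.

## 5 Application to unsupervised segmentation

We now observe a single image $Y$, with no labels, and all of $\theta=(K,b,f_+,f_-)$ is unknown. The two labels can be exchanged without changing the law of $Y$. We therefore use the clustering risk and its excess,

$$\bar{\mathcal R}_\theta(\hat x)=\mathbb E\min_{s=\pm1}\frac1n\sum_i\mathbf 1\{s\hat x_i\ne X_i\},\qquad \mathcal E_\theta(\hat x)=\bar{\mathcal R}_\theta(\hat x)-\inf\bar{\mathcal R}_\theta.$$

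The infimum is over all rules, including those that know $\theta$.

**Assumption 3 (Smooth noise densities).** We have $\mathcal Y=[0,1]^d$, and the Lebesgue densities satisfy $f_\pm\ge\delta$ and $\|f_\pm\|_{C^\beta}\le1/\delta$.

Here $\|\cdot\|_{C^\beta}$ is the usual Hölder norm. It controls the derivatives of order less than $\beta$ and the Hölder constant of the highest ones. Let $\Theta$ be the set of parameters satisfying Assumptions 1–3, and put

$$\varepsilon=n^{-\beta/(2\beta+d)},\qquad \tau=\lceil n^{1/(2\beta+d)}\rceil^{-1}.$$

### 5.1 A moment estimator

Let $N$ be the set of the $2D$ neighbors of $0$. The following steps express $\theta$ through moments of $Y$. The estimator replaces each moment by its average over the $n$ translates.

1. **Separate the classes.** Partition $[0,1]^d$ into equal cubes, small enough that $f_+-f_-$ varies by at most $\delta/2$ on each, for every $\theta\in\Theta$. Choose the indicator $g$ of a cube to maximize $\operatorname{Cov}(g(Y_0),g(Y_{e_1}))$. Write $g_j=g(Y_j)$ and $\mathbb E[g_j\mid X]=\mu+\nu X_j$, naming the labels so that $\nu>0$.

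2. **Find the class means.** With $W_a=\prod_{j\in N}(a-g_j)$, form the polynomial
$$P(a)=\mathbb E[W_a]\,\mathbb E[W_ag_0g_{2e_1}]-\mathbb E[W_ag_0]\,\mathbb E[W_ag_{2e_1}].$$
Its smallest and largest roots in $[-1,2]$ are $\mu-\nu$ and $\mu+\nu$.

3. **Recover the prior.** Given $X$, the variables $S_j=(g_j-\mu)/\nu$ are independent with means $X_j$. The probability of a local pattern $x$ is thus $\mathbb E\prod_j(1+x_jS_j)/2$. Recover $K$ and $b$ from
$$b\pm2DK=\frac12\log\frac{\mathbb P(X_0=1,\ X_N\equiv\pm1)}{\mathbb P(X_0=-1,\ X_N\equiv\pm1)}.$$

4. **Recover the densities.** Let $\Phi_y$ be the kernel of the orthogonal projection onto piecewise polynomials of degree less than $\beta$, on cubes of side $\tau$. The projections $\bar f_x(y)=\int\Phi_yf_x$ solve
$$\mathbb E[\Phi_y(Y_0)\,g_{e_1}^{\,p}]=\sum_{x=\pm1}\mathbb E\Big[\frac{1+xS_0}2\,g_{e_1}^{\,p}\Big]\bar f_x(y),\qquad p=0,1.$$

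We clip $\hat K$, $\hat b$ and the values of $\hat f_\pm$ to their allowed ranges. If a step is undefined, we return any fixed values in those ranges. Set $\hat\eta=\hat b+\frac12\log(\hat f_+/\hat f_-)$ and

$$\hat x^{\rm PI}_i=\operatorname{sign}H_i(\hat K,\hat\eta(Y)).$$

For $y\in\mathcal Y$, let $\mathcal S_y$ be the following finite family of statistics, as $B$ ranges over the cubes of Step 1:

- the products $\prod_{j\in J}\mathbf 1_B(Y_j)$ with $J\subset N\cup\{0,2e_1\}$;
- the statistics $\Phi_y(Y_0)$ and $\Phi_y(Y_0)\mathbf 1_B(Y_{e_1})$.

Write $\hat{\mathbb E}$ for the average over translates, and let $\Delta_0(y)=\sum_{F\in\mathcal S_y}|\hat{\mathbb E}F-\mathbb EF|$.

**Lemma 6 (Estimation error).** *For $\theta\in\Theta$, there is a random sign $s$ such that, for all $y$,*

$$|\hat K-K|+|s\hat\eta(y)-\eta(y)|\le C(\varepsilon+\Delta_0(y)).$$

*Moreover, $\sup_y\mathbb E\Delta_0(y)^2\le C\varepsilon^2$.*

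### 5.2 Minimax rate

Lemma 6 and the next theorem are proved in Appendix C.

**Theorem 7 (Minimax excess risk).** *Let $D\ge2$, $d\ge1$ and $\beta>0$. The plug-in rule satisfies*

$$\sup_{\theta\in\Theta}\mathcal E_\theta(\hat x^{\rm PI})\le Cn^{-2\beta/(2\beta+d)}.$$

*If $\delta$ is small enough in terms of $D,\beta,d$, then for all large $m$,*

$$\inf_{\hat x}\sup_{\theta\in\Theta}\mathcal E_\theta(\hat x)\ge cn^{-2\beta/(2\beta+d)}.$$

*The lower bound also holds when $b=0$ and $K$ is any known value in $[\delta,K_c-\delta]$.*

**Example 3 (Finite alphabets).** Suppose instead that $\mathcal Y$ is finite and $f_\pm\ge\delta$, as for a binary image with random flips. Use letters in place of cubes, and take $\Phi_y=\mathbf 1_{\{y\}}$, $\tau=1$ and $\varepsilon=n^{-1/2}$. The proof of the upper bound is unchanged, and gives an excess risk of at most $C/n$.

## 6 Conclusion

In the subcritical hidden Ising model, the neighbors of a pixel supply enough randomness at every scale to make near-ties rare. As a result, plug-in segmentation has an excess risk quadratic in the estimation error, and this rate is minimax optimal.

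Three questions remain beyond our proofs.

- **More labels.** We rely on the positivity of influences, which is not available in the same form for Potts models.
- **Stronger coupling.** For $K\ge K_c$, influences no longer decay exponentially, uniformly over the field.
- **Constants.** The constant in Theorem 3 can be very large, and we have not determined how it depends on the coupling and the noise.

## Appendix A. Influences

### A.1 Known facts

We use the following results for Ising models with nonnegative couplings on finite graphs. The first two are in Friedli and Velenik (2017).

- **FKG inequality.** For any field, increasing functions of the spins have nonnegative covariance.
- **Griffiths' inequality.** With nonnegative fields, expectations of products of spins are nondecreasing in the couplings and fields.
- **Ding et al. (2023, Theorem 1.1).** For any field $h$, any nonnegative field $u$ and any site $j$,
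$$\mathbb E_{h+u}x_j-\mathbb E_{h-u}x_j\le\mathbb E_ux_j-\mathbb E_{-u}x_j.$$
- **Sharpness** (Aizenman et al., 1987; in this form, Duminil-Copin et al., 2019). For $K<K_c$ and zero field, the mean spin at the center of a box of radius $r$ in $\mathbb Z^D$, with plus boundary condition, decays exponentially in $r$.

By Griffiths' inequality, the last bound is uniform over $K\le K_c-\delta$.

### A.2 Proof of Lemma 2

Write $H_i^\Lambda$ for the log-odds in the model on an induced subgraph $\Lambda\subset\mathbb T$. It does not depend on the fields outside $\Lambda$.

**Part (a).** Differentiation gives

$$\partial_jH_i^\Lambda=\frac{\operatorname{Cov}(x_i,x_j)}{\operatorname{Var}(x_i)}=\frac12\big(\mathbb E[x_j\mid x_i=1]-\mathbb E[x_j\mid x_i=-1]\big).\tag{2}$$

This equals one for $j=i$, and it is nonnegative by FKG.

Apply the inequality of Ding et al. with $u$ supported at $i$ and tending to infinity. It bounds (2) by the zero-field correlation $\mathbb E[x_ix_j]$ on $\Lambda$. By Griffiths' inequality, this is at most the same correlation on $\mathbb T$, which equals $\mathbb E[x_j\mid x_i=1]$. By FKG, the latter increases if all spins at distance at least $|i-j|$ from $j$ are set to $+1$. Sharpness then gives

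$$0\le\partial_jH_i^\Lambda(h)\le w_{j-i}\qquad\text{for all }\Lambda\text{ and }h.\tag{3}$$

The functions $x_u+x_v\pm x_ux_v$ are increasing, so $|\operatorname{Cov}(x_i,x_ux_v)|\le\operatorname{Cov}(x_i,x_u+x_v)$. Hence $|\partial_KH_i|\le2D\sum_j\partial_jH_i\le C$.

**Weitz's recursion.** Let $u_1,\dots,u_p$ be the neighbors of $i$ in $\Lambda$. Obtain $h^a$ from $h$ by adding $K$ at $u_1,\dots,u_{a-1}$ and subtracting $K$ at $u_{a+1},\dots,u_p$. Put $H^a=H^{\Lambda\setminus i}_{u_a}(h^a)$. Then

$$H_i^\Lambda=h_i+\sum_{a=1}^p\phi(H^a),\qquad \phi(z)=\frac12\log\frac{\cosh(z+K)}{\cosh(z-K)}.\tag{4}$$

To see this, note that $\exp(2H_i^\Lambda-2h_i)$ is a ratio of two partition functions on $\Lambda\setminus i$. The fields at all the $u_a$ are shifted by $+K$ in the numerator and by $-K$ in the denominator. Changing the shifts one at a time writes the ratio as $\prod_a\exp(2\phi(H^a))$.

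Direct computation gives

$$|\phi|\le K,\qquad \phi'(z)=\tfrac12\big(\tanh(z+K)-\tanh(z-K)\big)\ge0,\qquad|\phi''|\le2\phi'.$$

In particular, $|H_i^\Lambda-h_i|\le2DK$.

**Part (b).** By (2), $\mathbb E[x_{j'}\mid x_j]$ is an affine function of $x_j$ with slope $\partial_{j'}H_j$. Therefore

$$\operatorname{Cov}(x_i,x_{j'})=\mathbb E\operatorname{Cov}(x_i,x_{j'}\mid x_j)+\operatorname{Cov}(x_i,x_j)\,\partial_{j'}H_j.$$

The first term is nonnegative by FKG. Dividing by $\operatorname{Var}(x_i)$ proves the first claim.

For the second, apply (4) at $j$, with $u_a=j'$. All terms of the derivative are nonnegative and $\partial_{j'}H^a=1$, so $\partial_{j'}H_j\ge\phi'(H^a)$. Since $|H^a|\le M+2DK$, this is at least a constant $\kappa$.

**Part (c).** Fix $j,j'$ and let $J=\{z:|z-j'|\ge|z-j|\}$. Define

$$q(\Lambda)=2\sum_{z\in\Lambda\cap J}w_{j'-z},\qquad q'(\Lambda)=2\sum_{z\in\Lambda\setminus J}w_{j-z}.$$

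We prove by induction on $|\Lambda|$ that, for every $i\in\Lambda$ and every field,

$$|\partial_j\partial_{j'}H_i^\Lambda|\le q(\Lambda\setminus i)\,\partial_jH_i^\Lambda+q'(\Lambda\setminus i)\,\partial_{j'}H_i^\Lambda.\tag{5}$$

The left side vanishes when $|\Lambda|=1$. In general, (4) gives

$$|\partial_j\partial_{j'}H_i^\Lambda|\le\sum_a\phi'(H^a)\big(|\partial_j\partial_{j'}H^a|+2\,\partial_jH^a\,\partial_{j'}H^a\big).$$

Bound the first term in parentheses by the induction hypothesis, whose coefficients are $q(\Lambda\setminus\{i,u_a\})$ and $q'(\Lambda\setminus\{i,u_a\})$. In the second term, apply (3) to $\partial_{j'}H^a$ if $u_a\in J$, and to $\partial_jH^a$ otherwise. This adds exactly the contribution of $u_a$ to $q$ or $q'$. The parenthesis is thus at most

$$q(\Lambda\setminus i)\,\partial_jH^a+q'(\Lambda\setminus i)\,\partial_{j'}H^a.$$

Since $\sum_a\phi'(H^a)\partial_jH^a\le\partial_jH_i^\Lambda$, and likewise for $j'$, we obtain (5).

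Finally, $|z-j'|\ge|j-j'|/2$ on $J$, and $|z-j|\ge|j-j'|/2$ outside $J$. Hence $q$ and $q'$ are at most $Ce^{-c|j-j'|}$. ∎

## Appendix B. Proof of Theorem 3

Write $H=H_0$ and $I_j=\partial_jH_0$. We may assume $M\ge1$. All fields in this appendix lie in $[-M,M]^{\mathbb T}$. By Lemma 2,

$$I_0=1,\qquad I_j\le w_j,\qquad I_{j'}\ge\kappa I_j\ \text{ whenever }j\sim j'.\tag{6}$$

### B.1 Stability on separated sets

**Lemma 8.** *There is a constant $A\ge1$ with the following property. Let the sites of $U$ be at mutual distance greater than $\ell$, let $h$ and $h'$ agree outside $U$, and put $I^*=\max_{j\in U}I_j(h)$. Then, for all $j\in U$,*

$$A^{-1}I_j(h)-Ce^{-c\ell}I^*\le I_j(h')\le AI^*.$$

*Proof.* Differentiate along the segment from $h$ to $h'$. For $j\in U$, Lemma 2(c) gives

$$|\dot I_j|\le C\sum_{j'\in U}e^{-c|j-j'|}(I_j+I_{j'})\le C\max_{j'\in U}I_{j'}.$$

By Gronwall's inequality, $\max_UI_j\le CI^*$ along the segment. Separating the term $j'=j$ now gives $\dot I_j\ge-CI_j-Ce^{-c\ell}I^*$. Integrating proves the lower bound. ∎

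### B.2 An additive approximation at each scale

Let $k$ be an integer with $k_0\le k\le c_1m$, where $k_0$ is a large constant and $c_1$ is a small one. Set

$$t=2^{-k},\qquad \ell=\lceil k^{1/(2D+2)}\rceil,\qquad\gamma=\frac1{8MA},\qquad\lambda=\frac{\gamma t}{2A}.$$

**Lemma 9.** *After enlarging the probability space, there are a $\sigma$-field $\mathcal F$, an event $\mathcal G\in\mathcal F$ and a variable $\tilde H$ such that:*

1. *$|H-\tilde H|\le Ck^De^{-c\ell}\,t$;*
2. *given $\mathcal F$, the variable $\tilde H$ lies in an interval of length at most $Ck^Dt$;*
3. *$\mathbb P(\mathcal G^c\mid h)\le e^{-c\sqrt k}$;*
4. *on $\mathcal G$, we have $|\mathbb E[e^{\mathrm i\xi\tilde H/t}\mid\mathcal F]|\le e^{-c\sqrt k}$ for $1\le|\xi|\le4$.*

*Proof.* **Sites with influence of order $t$.** Choose $R=\lceil Ck\rceil\ge k$ so that $w_j<\lambda$ for $|j|\ge R$. Taking $c_1$ small ensures $R\le m/2$.

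Consider the nonnegative multiples $a$ of $3\ell$ such that $a\le k$ and $\kappa^a\ge t$. There are at least $ck/\ell$ of them. For each one, follow the path $ae_1+ze_2$ for $z=0,\dots,R$. This is where we use $D\ge2$.

By (6), the influence is at least $t\ge\lambda$ at the start of the path and less than $\lambda$ at its end. Select the first site where it is less than $\lambda$. The selected sites form a set $L(h)$ with mutual distances at least $3\ell$, and

$$\kappa\lambda\le I_j(h)<\lambda\qquad\text{for }j\in L(h).\tag{7}$$

**A sparse random set.** Independently of $h$, mark each site independently with probability $p=(2\ell+1)^{-D}$. Let $\Gamma$ consist of the marked sites $j$ with $|j|\le R$ that have no other marked site within distance $\ell$. Then $|\Gamma|\le Ck^D$.

Given $h$, the events $\{j\in\Gamma\}$ for $j\in L(h)$ are independent. Each has probability $p(1-p)^{1/p-1}\ge p/e$. Their expected number is at least $ck/\ell^{D+1}\ge c\sqrt k$. Chernoff's bound gives a constant $c_2>0$ such that

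$$\mathbb P\big(|L(h)\cap\Gamma|<c_2\sqrt k\ \big|\ h\big)\le e^{-c\sqrt k}.\tag{8}$$

**Revealing the field.** Reveal $\Gamma$ and the field outside $\Gamma$, and set $U=\Gamma$. At each stage, let $h^\circ$ equal $h$ outside $U$ and zero on $U$. While some $j\in U$ has $I_j(h^\circ)>\gamma t$, take a maximizer of $I_j(h^\circ)$ over $U$, reveal its field, and remove it from $U$. Break ties in a fixed order.

When a site $j$ is removed, Lemma 8 applied from $h^\circ$ to $h$ gives, for large $k_0$,

$$I_j(h)\ge(A^{-1}-Ce^{-c\ell})\,I_j(h^\circ)>\lambda.$$

By (7), no site of $L(h)\cap\Gamma$ is ever removed.

From now on, $U$ and $h^\circ$ denote their final values, and $\mathcal F$ is generated by everything revealed. For each fixed $U_0$, the event $\{U=U_0\}$ depends only on $\Gamma$ and the field outside $U_0$. Given $\mathcal F$, the variables $(h_j)_{j\in U}$ are therefore independent and have their original laws.

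The stopping rule and Lemma 8 show that every $h'$ agreeing with $h$ outside $U$ satisfies

$$I_j(h')\le A\gamma t\qquad\text{for }j\in U.\tag{9}$$

Applying Lemma 8 from $h$ to $h'$, and using (7) and (9), we also get

$$I_j(h')\ge\frac{\kappa\lambda}A-Ce^{-c\ell}t\ge\frac{\kappa\lambda}{2A}\qquad\text{for }j\in L(h)\cap\Gamma.\tag{10}$$

**The approximation.** For $j\in U$, let $\mathbf 1_j$ be the unit field at $j$, and define

$$G_j(z)=H(h^\circ+z\mathbf 1_j)-H(h^\circ),\qquad \tilde H=H(h^\circ)+\sum_{j\in U}G_j(h_j).$$

The functions $G_j$ are $\mathcal F$-measurable. Claim 2 follows from (9).

Now pass from $h^\circ$ to $h$ one coordinate at a time. The increment of $H$ at coordinate $j$ differs from $G_j(h_j)$ by at most

$$M^2\sum_{j'\in U\setminus j}\ \sup_{h'}|\partial_{j'}I_j(h')|\le Ce^{-c\ell}t.$$

The supremum is over fields agreeing with $h$ outside $U$, and the inequality uses Lemma 2(c) and (9). Summing over $j$ proves claim 1.

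Call $j\in U$ *active* if $G_j'\ge\kappa\lambda/(2A)$ on $[-M,M]$. Let $\mathcal G\in\mathcal F$ be the event that at least $c_2\sqrt k$ sites are active. Claim 3 follows from (8) and (10).

For claim 4, work conditionally on $\mathcal F$. Take an active site $j$ with $\operatorname{Var}(h_j)\ge v$, and let $h_j'$ be an independent copy of $h_j$. Put $\zeta=\xi(G_j(h_j)-G_j(h_j'))/t$. Then $|\zeta|\le8MA\gamma=1$ and $\mathbb E\zeta^2\ge c$, so

$$\big|\mathbb E\,e^{\mathrm i\xi G_j(h_j)/t}\big|^2=\mathbb E\cos\zeta\le1-\tfrac13\mathbb E\zeta^2\le1-c.$$

On $\mathcal G$ there are at least $c_2\sqrt k-1$ such sites. Independence proves claim 4. ∎

### B.3 From one scale to the next

Let $\varphi$ be a real, even Schwartz function whose Fourier transform is one on $[-1,1]$ and zero outside $[-2,2]$. Write $\varphi_t=t^{-1}\varphi(\cdot/t)$. With $t=2^{-k}$, define

$$p_k(a)=\mathbb E\,\varphi_t(H-a),\qquad Q_k=\|p_k\|_\infty.$$

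**Probabilities are controlled by $Q_k$.** Choose an even integrable $\chi\ge0$ such that $\chi\ge1$ on $[-1,1]$ and its Fourier transform is supported in $[-1,1]$. A multiple of the Fejér kernel works. Since $\chi_t=\chi_t*\varphi_t$,

$$\mathbb P(|H-a|\le t)\le t\,\mathbb E\chi_t(H-a)=t\,(\chi_t*p_k)(a)\le CtQ_k.\tag{11}$$

Put $Z=(H-a)/t$ and $\rho(z)=(1+z^2)^{-1}$. Summing (11) over intervals gives

$$\mathbb E\rho(Z/S)\le CStQ_k\qquad\text{for all }S\ge1.\tag{12}$$

**The increments of $Q_k$ are small.** The Schwartz function $\psi=\varphi_{1/2}-\varphi$ has Fourier transform supported in $\{1\le|\xi|\le4\}$, and

$$t\,(p_{k+1}(a)-p_k(a))=\mathbb E\psi(Z).$$

Let $\tilde Z=(\tilde H-a)/t$, with $\tilde H$ from Lemma 9. For large $k_0$ we have $|Z-\tilde Z|\le1$. We split $\mathbb E\psi(Z)$ into three terms.

First, claim 1, the decay of $\psi'$ and (12) give

$$\mathbb E|\psi(Z)-\psi(\tilde Z)|\le Ck^De^{-c\ell}\,\mathbb E\rho(Z)\le Ck^De^{-c\ell}\,tQ_k.$$

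Second, $|\psi(\tilde Z)|\le C\rho(Z)$, and $Z$ is a function of $h$. Claim 3 therefore gives

$$\mathbb E\big[|\psi(\tilde Z)|\mathbf 1_{\mathcal G^c}\big]\le Ce^{-c\sqrt k}\,tQ_k.$$

Third, let $\Psi=|\mathbb E[\psi(\tilde Z)\mid\mathcal F]|$. On $\mathcal G$, Fourier inversion and claim 4 give $\Psi\le Ce^{-c\sqrt k}$. By claims 1 and 2, the conditional law of $\tilde Z$ is supported within distance $S=Ck^D$ of the realized value of $Z$. Hence we also have

$$\Psi\le\sup_{|z-Z|\le S}|\psi(z)|\le C\rho(Z/S)^2.$$

Taking the geometric mean of these two bounds and using (12),

$$\big|\mathbb E[\psi(\tilde Z)\mathbf 1_{\mathcal G}]\big|\le\mathbb E[\Psi\mathbf 1_{\mathcal G}]\le Ck^De^{-c\sqrt k}\,tQ_k.$$

Adding the three terms and taking the supremum over $a$ yields

$$Q_{k+1}\le\Big(1+Ck^D\exp\big(-ck^{1/(2D+2)}\big)\Big)Q_k\qquad\text{for }k_0\le k\le c_1m.$$

The product of these factors over all $k$ converges, and $Q_k\le2^{k_0}\|\varphi\|_\infty$ for $k\le k_0$. Thus $Q_k\le C$ for all $0\le k\le c_1m$. Inequality (11) and monotonicity in $t$ prove Theorem 3. ∎

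## Appendix C. Unsupervised segmentation

We may assume that $m$ is large, since the upper bounds are otherwise obtained by increasing $C$. We use the standard properties of the projection kernel:

$$|\Phi_y|\le C\tau^{-d},\qquad\int|\Phi_y|\le C,\qquad\|\bar f_\pm-f_\pm\|_\infty\le C\tau^\beta.$$

Both $\tau^{2\beta}$ and $(n\tau^d)^{-1}$ are of order $\varepsilon^2$.

Fix $V=\{j:|j|\le r\}$ with $r=\lceil C\log n\rceil\le m$. The constant is chosen so that $\sum_{j\notin V}w_j\le1/n$ and the remainder in Lemma 4 is at most $C/n$.

### C.1 Proof of Lemma 6

Let $\Delta_1\le\Delta_0(y)$ be the part of $\Delta_0(y)$ coming from the products of indicators. It does not depend on $y$. If $\Delta_1$ exceeds a small constant, the first claim follows from clipping. We therefore assume that it is small.

**Step 1.** There is a cube on which $f_+-f_-$ has constant sign and magnitude at least $\delta/2$. For that cube, $|\nu|\ge c$. For every cube,

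$$\operatorname{Cov}(g_0,g_{e_1})=\nu^2\operatorname{Cov}(X_0,X_{e_1}),$$

and the last covariance lies in $[c,1]$ by Lemma 2. The empirical maximizer therefore also has $|\nu|\ge c$.

Let $s$ be the sign of this $\nu$. Exchanging the labels replaces $(\nu,\eta)$ by $(-\nu,-\eta)$ and preserves all moments of $Y$. We may thus argue as if $\nu\ge c$ and $s=1$.

**Step 2.** Let $a_+=\mu+\nu\in[0,1]$. For $a\in[a_+,2]$, we have

$$\mathbb E[W_a\mid X]=\prod_{j\in N}(a-\mu-\nu X_j)\ge0,\qquad\mathbb EW_a\ge(2\nu)^{2D}\,\mathbb P(X_N\equiv-1)\ge c.$$

Reweight the prior by $\mathbb E[W_a\mid X]$, and denote covariances under the new law by $\operatorname{Cov}_a$. Conditional independence gives

$$P(a)=\nu^2(\mathbb EW_a)^2\operatorname{Cov}_a(X_0,X_{2e_1}).$$

At $a=a_+$, the reweighting fixes $X_N\equiv-1$. The Markov property then gives $P(a_+)=0$.

For $a>a_+$, the reweighting adds the field $-\zeta$ on $N$, where

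$$e^{-2\zeta}=\frac{a-\mu-\nu}{a-\mu+\nu}\ge\frac{a-a_+}2.$$

The fields at $0$ and $2e_1$ remain equal to $b$. By Lemma 2(a,b) and the bound $|H_{e_1}|\le\zeta+C$,

$$\operatorname{Cov}_a(X_0,X_{2e_1})\ge\operatorname{Var}_a(X_{e_1})\,\partial_0H_{e_1}\,\partial_{2e_1}H_{e_1}\ge ce^{-2\zeta}.$$

Consequently $P(a)\ge c(a-a_+)$ on $[a_+,2]$, and $P'(a_+)\ge c$. Since $|P''|\le C$ on $[-1,2]$, we also have $P(a_+-z)\le-cz$ for $z$ between zero and a small constant.

The empirical polynomial is within $C\Delta_1$ of $P$ on $[-1,2]$. Its largest root in that interval therefore exists and lies within $C\Delta_1$ of $a_+$. The argument for the smallest root is symmetric. Hence $|\hat\mu-\mu|+|\hat\nu-\nu|\le C\Delta_1$.

**Steps 3 and 4.** Every pattern on $N\cup\{0\}$ has probability at least $c$, and this probability is estimated within $C\Delta_1$. So $K$ and $b$ are estimated within $C\Delta_1$ too.

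The matrix in Step 4 has bounded entries, also estimated within $C\Delta_1$. Its determinant has absolute value $\nu\operatorname{Cov}(X_0,X_{e_1})/2\ge c$. The left sides of the system are bounded by $C$ and are estimated within $\Delta_0(y)$. It follows that

$$|\hat f_\pm(y)-f_\pm(y)|\le C(\varepsilon+\Delta_0(y)).$$

Clipping does not increase these errors, and the logarithm is Lipschitz on $[\delta,1/\delta]$. This proves the first claim.

**Variance.** Fix $F\in\mathcal S_y$. Given $X$, each translate of $F$ has variance at most $C\tau^{-d}$ and is independent of all but boundedly many others. Hence

$$\operatorname{Var}(\hat{\mathbb E}F\mid X)\le C/(n\tau^d).$$

The conditional mean $F_i$ of the $i$-th translate is bounded by a constant $C_1$. It depends only on the spins in $J_i=i+(N\cup\{0,2e_1\})$. Following Newman (1980), apply FKG to the increasing functions $C_1\sum_{j\in J_i}X_j\pm F_i$. This gives

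$$|\operatorname{Cov}(F_i,F_{i'})|\le C_1^2\sum_{j\in J_i,\ j'\in J_{i'}}\operatorname{Cov}(X_j,X_{j'})\le Cw_{i-i'}.$$

Thus $\operatorname{Var}(\mathbb E[\hat{\mathbb E}F\mid X])\le C/n$, and $\operatorname{Var}(\hat{\mathbb E}F)\le C\varepsilon^2$. Since $\hat{\mathbb E}F$ is unbiased and $|\mathcal S_y|\le C$, the second claim follows. ∎

### C.2 Removing the label ambiguity

Write $\langle x,x'\rangle=n^{-1}\sum_ix_ix_i'$ and $G=n^{-1}\sum_i|\tanh H_i|$.

**Lemma 10.** *There is a constant $g_*>0$ such that $\mathbb P(G<g_*)\le C/n$. Moreover, every rule satisfies*

$$\frac12\,\mathbb E\min_s\mathcal D(s\hat x)-\frac Cn\le\mathcal E_\theta(\hat x)\le\mathbb E\min_s\mathcal D(s\hat x)+\frac Cn.$$

*Proof.* By Theorem 3, $\mathbb E[G\mid X]\ge2g_*$ for a constant $g_*>0$. Changing one observation changes $G$ by at most $C/n$, by Lemma 2(a). The Efron–Stein and Chebyshev inequalities, applied given $X$, prove the first claim.

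Let $G'=|\langle\hat x,\tanh H\rangle|\le G$. Then

$$\min_s\mathcal D(s\hat x)=\frac{G-G'}2,\qquad\bar{\mathcal R}_\theta(\hat x)=\frac{1-\mathbb E|\langle\hat x,X\rangle|}2.$$

Lemma 2(a) gives $\operatorname{Var}(\langle\hat x,X\rangle\mid Y)\le v_n$, where $v_n=C/n$. Therefore

$$G'\le\mathbb E\big[|\langle\hat x,X\rangle|\ \big|\ Y\big]\le\sqrt{G'^2+v_n}.$$

The rule $\operatorname{sign}H$ has $G'=G$. Comparing with it and with all other rules yields

$$\mathbb E\big[G-\sqrt{G'^2+v_n}\big]\le2\mathcal E_\theta(\hat x)\le\mathbb E\big[\sqrt{G^2+v_n}-G'\big].$$

On $\{G\ge g_*\}$, the inequality $\sqrt z\le G/2+z/(2G)$ gives

$$\sqrt{G^2+v_n}\le G+\frac Cn,\qquad\sqrt{G'^2+v_n}\le\frac{G+G'}2+\frac Cn.$$

The complementary event contributes at most $C/n$. ∎

### C.3 Upper bound in Theorem 7

In each empirical average defining $\Delta_0(y)$, replace by zero every translate that involves an observation in $V$. Call the resulting quantity $\Delta_0'(y)$. It depends only on the observations outside $V$, and

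$$|\Delta_0'(y)-\Delta_0(y)|\le\frac{Cr^D}{n\tau^d}\le C\varepsilon.$$

Let $\Delta=C(\varepsilon+\Delta_0')$ with $C$ large. Lemma 6 gives $\mathbb E\|\Delta\|^2\le C\varepsilon^2$.

The log-odds is an odd function of the field. Lemmas 2(a) and 6 therefore give

$$\big|sH_0(\hat K,\hat\eta(Y))-H_0\big|\le\sum_{j\in V}w_j\Delta(Y_j).$$

Here the sites outside $V$ contribute at most $C/n$, because $\hat\eta$ is bounded, and this is absorbed in the term $j=0$.

The same reasoning applies at every pixel, with the same sign $s$. By Lemmas 1 and 4, $\mathbb E\mathcal D(s\hat x^{\rm PI})\le C\varepsilon^2$. Lemma 10 completes the proof. ∎

### C.4 Lower bound in Theorem 7

We use Assouad's method (see Tsybakov, 2009). Fix $K\in[\delta,K_c-\delta]$ and $b=0$.

**The hypotheses.** Choose a smooth $q:[0,1]\to[-\frac12,\frac12]$ with integral zero, such that $q=0$ on $[0,\frac18]$ and $q(z)=\tanh(z-\frac12)$ on $[\frac14,\frac34]$. The reference model has densities $f^0_\pm(y)=1\pm q(y_1)$. Its field satisfies $|\eta^0|\le1$, and $\eta^0(y)=y_1-\frac12$ when $y_1\in[\frac14,\frac34]$.

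Let $\omega$ be smooth and supported in $(0,1)^d$, with $\int\omega=0$ and $\|\omega\|_\infty=1$. Take a grid of cubes of side $\tau$, with a shift to be chosen below. On each cube $B\subset[\frac14,\frac34]^d$ of the grid, let $\omega_B$ be the rescaled copy of $\omega$. For $\sigma=(\sigma_B)$ with entries $\pm1$, set

$$f_+^\sigma=f_+^0+\gamma\varepsilon\sum_B\sigma_B\,\omega_B,\qquad f_-^\sigma=f_-^0,$$

where $\gamma\in(0,1]$ is a small constant. The perturbations have Hölder norm bounded in terms of $\beta$ and $d$. All these models thus belong to $\Theta$ when $\delta$ is small and $m$ is large.

The difference $\eta^\sigma-\eta^0$ has magnitude at most $2\gamma\varepsilon$. On $B$, it has the sign of $\sigma_B\omega_B$. Where $|\omega_B|\ge1/2$, its magnitude is at least $\gamma\varepsilon/12$.

**An event on which one sign decides the label.** Choose a constant $R$ such that $\sum_{|j|>R}w_j\le1/100$. Let $\bar H$ be the log-odds at $0$ for the field equal to $\eta^0(Y_j)$ on $V$ and to zero elsewhere. Define an event $E$, depending only on the observations in $V$, by three conditions:

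1. the first coordinate of $Y_j$ is at most $1/8$ whenever $0<|j|\le R$;
2. $Y_0\in[\frac13,\frac23]^d$ and $|\bar H|\le\gamma\varepsilon/100$;
3. $|\omega_B(Y_0)|\ge1/2$ for the cube $B$ containing $Y_0$.

We can write $\bar H=\eta^0(Y_0)+\zeta$, where $\zeta$ depends only on the other observations. Under condition 1, we have $|\zeta|\le1/100$, since the log-odds vanishes at zero field.

As $f_\pm^0\ge1/2$, conditions 1 and 2 hold together with probability at least $c\gamma\varepsilon$ in the reference model. Under a uniformly random shift of the grid, condition 3 then holds with probability at least $c$. We can therefore fix a shift such that

$$\mathbb P_0(E)\ge c\gamma\varepsilon.$$

Let $H_0^\sigma$ be the posterior log-odds in model $\sigma$. On $E$, the fields at distance $1,\dots,R$ are unperturbed, so

$$\big|H_0^\sigma-(\eta^\sigma-\eta^0)(Y_0)\big|\le\frac{\gamma\varepsilon}{100}+\frac{2\gamma\varepsilon}{100}+\frac Cn.$$

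For large $m$, it follows that $|H_0^\sigma|\ge\gamma\varepsilon/25$ on $E$, and that $H_0^\sigma$ has the sign of $\sigma_B\omega_B(Y_0)$.

**Testing one sign.** Fix $B$, and let $\sigma^+$ and $\sigma^-$ differ only at $B$. Denote the corresponding conditional densities of the observations by $p_\pm(\cdot\mid x)$. The two models have the same prior, and these densities factor over pixels.

On the coordinates in $V$, for large $m$,

$$p_\pm(y_V\mid x)\ge(1-2\gamma\varepsilon)^{|V|}\,p_0(y_V\mid x)\ge\tfrac12\,p_0(y_V\mid x).$$

On the coordinates outside $V$, the Kullback–Leibler divergence between the two conditional laws is at most $Cn\gamma^2\varepsilon^2\tau^d$. This is at most $1/2$ for small $\gamma$. By Pinsker's inequality, the minimum of these two densities has integral at least $1/2$.

Let $E_B=E\cap\{Y_0\in B\}$. Multiplying the two bounds and averaging over $x$ gives

$$\int_{E_B}\min(p_+(y),p_-(y))\,dy\ge\tfrac14\,\mathbb P_0(E_B).$$

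On $E_B$, the two Bayes decisions at pixel $0$ are opposite. Any rule disagrees with one of them, at a cost of at least $\tanh(\gamma\varepsilon/25)$. Sum over $B$, average over uniformly random $\sigma$, and repeat the argument at every pixel. Every rule $\tilde x$ then satisfies

$$\operatorname{Ave}_\sigma\mathbb E_\sigma\mathcal D(\tilde x)\ge c\varepsilon\,\mathbb P_0(E)\ge c\varepsilon^2.\tag{13}$$

**Return to clustering.** Given a rule $\hat x$, let $\tilde x=\pm\hat x$, with the sign chosen so that $\langle\tilde x,\tanh H^0\rangle\ge0$. Here $H^0$ is the vector of posterior log-odds in the reference model, so $\tilde x$ does not depend on $\sigma$.

Lemma 2(a) gives $\|H^\sigma-H^0\|_\infty\le C\varepsilon$, and hence $\langle\tilde x,\tanh H^\sigma\rangle\ge-C\varepsilon$. Use the notation of Lemma 10 in model $\sigma$.

- If this inner product is nonnegative, then $\mathcal D(\tilde x)=\min_s\mathcal D(s\hat x)$.
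- If it is negative and $G\ge g_*$, then $G'\le C\varepsilon\le G/2$, so $\mathcal D(\tilde x)=(G+G')/2\le3\min_s\mathcal D(s\hat x)$.

Lemma 10 now gives $\mathbb E_\sigma\mathcal D(\tilde x)\le6\,\mathcal E_\sigma(\hat x)+C/n$. Since $1/n=o(\varepsilon^2)$, inequality (13) proves the lower bound. ∎
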